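# The outer iterations of preconditioned eigensolvers are unavoidable at high accuracy

Claude

*Autonomous unpublished manuscript*

SUMMARY

We compare the computation of the smallest eigenvalue $\lambda_1$ of a symmetric matrix $A$ with the solution of $(A-\lambda_1I)\mathbf x=0$ by preconditioned conjugate gradients, $\lambda_1$ being known. We consider well-conditioned problems with a constant spectral gap on which this ideal method, started from the given vector, terminates in $m$ steps. We determine their worst-case cost, counted in multiplications by $A$ and preconditioner solves, over all algorithms, randomized ones included. For $m$ large and $\varepsilon\le\exp(-m^C)$, with $C$ an absolute constant, accuracy $\varepsilon$ costs $\Theta(m\min\{m,\log\log(1/\varepsilon)\})$ operations. An inner–outer scheme of Jacobi–Davidson type, whose inner iterations always restart from the initial vector, attains this cost. The overhead due to its outer iterations is therefore inherent to the eigenproblem. The results assume exact arithmetic, and the lower bound uses matrices whose order is exponential in a power of $m$.

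KEY WORDS: eigenvalue; Jacobi–Davidson; conjugate gradients; preconditioning; lower bounds; randomized algorithms

## 1. INTRODUCTION

This paper deals with the cost of computing the smallest eigenvalue $\lambda_1$ of a real symmetric matrix $A$, given a symmetric positive definite preconditioner $K$ and an approximate eigenvector $\mathbf x_0$.

The Jacobi–Davidson (JD) method [1] solves a sequence of shifted linear systems, updating the shift in between. Notay [2] combined it with inner preconditioned conjugate gradient (PCG) iterations, and argued that the eigenproblem then costs only moderately more than one linear system. He traced the remaining overhead to the restarts of PCG. With his best preconditioner, he observed it to be proportional to the number of outer iterations. Since the outer convergence is cubic, this number grows like $\log\log(1/\varepsilon)$ with the accuracy $\varepsilon$.

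One may ask whether this overhead belongs to the method or to the problem. The natural reference is the *ideal method* of Knyazev [3], see also Reference [4]: PCG started from $\mathbf x_0$ and applied to

$$(A-\lambda_1I)\mathbf x=0. \tag{1}$$

It differs from a practical eigensolver only by knowing $\lambda_1$. Without preconditioning, this knowledge is useless, because Krylov subspaces are shift invariant. With preconditioning, methods that avoid inner iterations follow the ideal method closely in experiments [3, 4], which suggests that the overhead might be removable.

We prove that it is not. Let the ideal method terminate in $m$ steps. We show that, in the worst case and at high accuracy, *any* eigensolver needs of the order of $m$ operations for each multiplication of its number of correct digits by a constant, until it has performed of the order of $m^2$ operations. This holds for randomized algorithms with unlimited memory, on problems whose condition numbers and gap are bounded by absolute constants. Conversely, a simple inner–outer scheme triples the number of digits with each $m$ inner steps, and needs at most $m+1$ outer iterations. For $m$ large and $\varepsilon\le\exp(-m^C)$, the optimal cost is thus

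$$\Theta\bigl(m\min\{m,\log\log(1/\varepsilon)\}\bigr).$$

We now mention related work. Inner stopping rules for JD are analysed in Reference [5], and preconditioned gradient-type eigensolvers in References [6, 7]. These works concern particular methods. Lower bounds for randomized matrix–vector algorithms are proved in References [8–11]. They involve a single matrix, so that an unknown shift carries no penalty. Our question is closer in spirit to that of the optimal order of a zero finder [12], but here one evaluation of the function is itself a long computation, which an algorithm may interrupt, reuse or interleave with others. We know of no earlier lower bound of this kind.

Several tools are borrowed. The use of a random rotation to reduce general algorithms to Krylov-type ones is standard, see e.g. Reference [10]. Section 4 is a quantitative relative of Nisan's rank method [13], written with the free difference quotient [14]. Lemma 5.1 uses a truncated Gelfand–Naimark–Segal construction, as in Reference [15].

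The paper is organized as follows. The upper bound is proved in Section 2, and the lower bound is stated in Section 3. Section 4 contains its algebraic part, and Section 5 constructs the hard problems. The proof is completed in Section 6, and its scope is discussed in Section 7.

### 1.1. Notation

The eigenvalues of $A$ are $\lambda_1<\lambda_2\le\dots\le\lambda_n$. We write

$$\gamma=\lambda_2-\lambda_1,\qquad B=A-\lambda_1I,\qquad T=K^{-1},\qquad e(\mathbf x)=\frac{(\mathbf x,B\mathbf x)}{\gamma\,(\mathbf x,\mathbf x)}.$$

Thus $e(\mathbf x)$ is the error of the Rayleigh quotient, relative to the gap. The $m$th ideal iterate $\mathbf x_m$ minimizes $(\mathbf x,B\mathbf x)$ among the vectors $\pi(TB)\mathbf x_0$ with $\deg\pi\le m$ and $\pi(0)=1$.

A *product* is the multiplication of one vector by $A$ or by $T$. An *eigensolver* is any measurable, adaptive, possibly randomized procedure that receives $\mathbf x_0$, performs products with vectors of its choice, and returns a number $\hat\lambda$. All other operations are free. It reaches *accuracy* $\varepsilon$ if $|\hat\lambda-\lambda_1|\le\varepsilon\gamma$. Since a Rayleigh quotient costs one product, lower bounds carry over to the computation of a vector with $e(\mathbf x)\le\varepsilon$.

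## 2. AN INNER–OUTER SCHEME

The fast convergence of the ideal method may depend on $\mathbf x_0$. We therefore update the shift but keep the starting vector.

**Algorithm 2.1.**

- Initialization: $\mathcal V_0=\operatorname{span}\{\mathbf x_0\}$, and $\sigma_0\ge\lambda_1$ is given.
- Iteration ($j=0,1,\dots$):
  - $\mathcal V_{j+1}=\mathcal V_j+\operatorname{span}\{(T(A-\sigma_jI))^i\mathbf x_0:\ 1\le i\le m\}$;
  - $\sigma_{j+1}$ is the minimum of $\sigma_j$ and the smallest Ritz value of $A$ on $\mathcal V_{j+1}$.

Together with $\mathbf x_0$, the new vectors span the space explored by $m$ PCG steps on the JD correction equation at $\mathbf x_0$, when the correction is sought $K$-orthogonal to $\mathbf x_0$. The scheme is also close to preconditioned Lanczos [16]. The first $k$ outer iterations cost $2mk+1$ products. The analysis uses the polynomial dependence on the shift, which is familiar from multiparameter moment matching [17].

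**Theorem 2.1.** *Let $\kappa$ be the spectral condition number of $T(B+\gamma I)$, let $m\ge1$ and $\Gamma=(1+2\kappa)^m$. Assume that $e(\mathbf x_0)\le1/(32\kappa)$, that $e(\mathbf x_m)\le\varepsilon$, and that*

$$(\sigma_0-\lambda_1)/\gamma\le\delta_*,\qquad 0<\varepsilon\le\delta_*\le(17\Gamma)^{-2}.$$

*Then $\sigma_k-\lambda_1\le25\varepsilon\gamma$ for*

$$k=\min\Bigl\{m+1,\ 1+\Bigl\lceil\log_3\frac{\log\varepsilon}{\log\delta_*}\Bigr\rceil\Bigr\}.$$

*Proof*

Take $\|\mathbf x_0\|=1$ and scale $K$ so that $T(B+\gamma I)$ has its spectrum in $[1,\kappa]$. By the min–max principle, the non-zero eigenvalues of $TB$ lie in $[1/2,\kappa]$. So do the roots of the PCG polynomial $\pi$ with $\mathbf x_m=\pi(TB)\mathbf x_0$.

Let $\|\mathbf v\|_*^2=(\mathbf v,(B+\gamma I)\mathbf v)/\gamma$. The vector $\mathbf v=\mathbf x_m-\mathbf x_0$ is in the range of $TB$, and $(\mathbf v,B\mathbf v)\le(\mathbf x_0,B\mathbf x_0)$. Hence $\|\mathbf v\|_*^2\le2\kappa e(\mathbf x_0)\le1/16$, and $3/4\le\|\mathbf x_m\|\le5/4$.

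Consider $\mathbf f(z)=\pi(T(B-\gamma zI))\mathbf x_0$, a polynomial of degree at most $m$ with $\mathbf f(0)=\mathbf x_m$. For $|z|\le1$ one has $\|T(B-\gamma zI)\|_*\le\kappa$, whence $\|\mathbf f(z)\|_*\le\sqrt2\,\Gamma$.

Let $\delta_j=(\sigma_j-\lambda_1)/\gamma$, and suppose that $\delta_k>25\varepsilon$. Let $1\le j\le k$ be such that $\delta_0,\dots,\delta_{j-1}$ are distinct. The value at $0$ of the interpolant of $\mathbf f$ at these nodes belongs to $\mathcal V_j$. By Hermite's error formula, its distance to $\mathbf x_m$ in the norm $\|\cdot\|_*$ is at most

$$E_j=\sqrt2\,\Gamma\prod_{i<j}(2\delta_i)\le\tfrac14 .$$

Therefore $\delta_j^{1/2}\le\frac52\varepsilon^{1/2}+2E_j$, and $\delta_j>25\varepsilon$ gives

$$\delta_j\le16E_j^2\le128\,\Gamma^2\delta_{j-1}^2<\delta_{j-1}.$$

By induction, all nodes are distinct, and $6E_{j+1}\le(6E_j)^3$. As $6E_1\le\delta_*^{1/2}$, we obtain $\delta_k\le\delta_*^{3^{k-1}}$. If $k=m+1$, the interpolation is exact and $\mathbf x_m\in\mathcal V_k$. For either value of $k$ we find $\delta_k\le\varepsilon$, a contradiction. ■

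## 3. THE LOWER BOUND

Let $\mathcal C(m,\delta)$ be the set of problems $(A,K,\mathbf x_0)$, of any order and with $A$ positive definite, such that:

- the eigenvalues of $T$ and the numbers $\lambda_i-\lambda_1$, $i\ge2$, lie in $[1/2,3]$;
- $e(\mathbf x_0)\le\delta$;
- the ideal method terminates within $m$ steps, that is, $e(\mathbf x_m)=0$.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $m\ge C_0$ and $0<\delta<1$, let $J$ be an integer with $1\le J\le m/16$, and let*

$$\varepsilon\le\bigl(\delta\exp(-m^{C_0})\bigr)^{100^{J+1}}.$$

*For every eigensolver that performs at most $J\lfloor m/48\rfloor$ products, there is a problem in $\mathcal C(m,\delta)$, of order at most $\exp(m^{C_0})$, on which it reaches accuracy $\varepsilon$ with probability at most $1/10$.*

Let $\operatorname{cost}(m,\delta,\varepsilon)$ be the least number of products with which an eigensolver can reach accuracy $\varepsilon$, with probability at least $1/2$, on every problem in $\mathcal C(m,\delta)$.

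**Corollary 3.2.** *There is an absolute constant $C$ such that, for $m\ge C$,*

$$\operatorname{cost}(m,10^{-4},\varepsilon)=\Theta\bigl(m\min\{m,\log\log(1/\varepsilon)\}\bigr)\quad\text{if }0<\varepsilon\le\exp(-m^C), \tag{2}$$

$$\operatorname{cost}(m,\delta,\delta^{\rho})=\Theta\bigl(m\min\{m,\log\rho\}\bigr)\quad\text{if }0<\delta\le\exp(-m^C),\ \rho\ge C. \tag{3}$$

*The implied constants are absolute, and Algorithm 2.1 attains both bounds.*

*Proof*

For the lower bounds, take the largest admissible $J$ in Theorem 3.1. For the upper bounds, note that $\kappa\le42$ on the class, and apply Theorem 2.1 with the tolerance divided by $25$. In (3), $\sigma_0$ is the Rayleigh quotient of $\mathbf x_0$. In (2), $O(m)$ unpreconditioned Lanczos steps provide a suitable $\sigma_0$. ■

The idea of the proof of Theorem 3.1 is as follows. After a random rotation, an eigensolver learns only *moments*, such as $(\mathbf x_0,f(A,T)\mathbf x_0)$ with $f$ a non-commutative polynomial. We make all moments slightly noisy, except those fixed by the termination of the ideal method. To locate $\lambda_1$ precisely, the eigensolver must then measure a polynomial close to one of these exceptional ones, which themselves depend on $\lambda_1$. Doing so for $k$ different candidate values takes of the order of $km$ dimensions. We apply this to $k$ runs of the eigensolver that share most of their history.

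### 3.1. Conventions

From now on $m$ is large and $D=2m^2$. We write $X\lesssim Y$ if $X\le\exp(m^c)\,Y$ for an absolute constant $c$.

We often use the following fact, under the name *triangularity*. Let a matrix of norm $\lesssim1$ be block triangular, with $O(m^2)$ diagonal blocks that are injective with smallest singular values $\gtrsim1$. Then its smallest singular value is $\gtrsim1$, by back substitution.

For subspaces $\mathcal X,\mathcal Y$ of a Euclidean space, $n_\eta(\mathcal X,\mathcal Y)$ is the number of their principal angles with sine at most $\eta<1$. It is the largest dimension of a subspace of $\mathcal X$ on which $\operatorname{dist}(x,\mathcal Y)\le\eta\|x\|$. It is symmetric in $\mathcal X$ and $\mathcal Y$, and grows by at most one when one dimension is added to either space.

## 4. MOMENTS AND TERMINATION RELATIONS

Let $\mathcal A$ be the algebra of real polynomials in two non-commuting letters $a$ and $t$, the words being orthonormal. Let $\mathcal A_D$ be the subspace of degree at most $D$, whose dimension is $\lesssim1$. Reversing all words in $f$ gives $f^*$.

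Set $\xi_j=1+j/m$ and $p(x)=\prod_{j=1}^m(x-\xi_j)=\sum_ip_ix^i$. For a shift $\sigma\in[1,2]$, define

$$b=a-\sigma,\qquad\mu=tb,\qquad P=p(\mu),\qquad\mathcal J_\sigma=(\mathcal AP+P^*\mathcal A)\cap\mathcal A_D .$$

If $P(A,T)\mathbf z=0$, then $(\mathbf z,f(A,T)\mathbf z)=0$ for all $f\in\mathcal J_\sigma$. When $\sigma$ is fixed, we take the words in $b$ and $t$ as orthonormal. This changes norms by factors $\lesssim1$.

Call a word in $b,t$ *normal* if it does not end in $\mu^m$, and *ordinary* if, in addition, it is not of the form $b\mu^j$. If $w$ is ordinary, so is $btw$. Consider the three families

$$\{vP:\ v\text{ a word}\},\qquad\{P^*w:\ w\text{ ordinary}\},\qquad\{\text{normal words not of the form }(bt)^mw,\ w\text{ ordinary}\}. \tag{4}$$

Every word is the leading word of exactly one member, so (4) is a basis of $\mathcal A$, triangular with respect to the degree. The same is true of the first family together with all normal words. Since $P^*b\mu^j=b\mu^jP$, the first two families span $\mathcal AP+P^*\mathcal A$. In particular, each $g\in\mathcal J_\sigma$ can be written

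$$g=fP+P^*h, \tag{5}$$

where $h$ is a combination of ordinary words and both terms have degree at most $D$.

Define the linear map $\partial:\mathcal A\to\mathcal A\otimes\mathcal A$ on words by

$$\partial w=\sum_{w=w'tw''}w'\otimes w''.$$

This definition is the same in the letters $a,t$ and in the letters $b,t$. One has $\partial(fg)=(\partial f)(1\otimes g)+(f\otimes1)\partial g$.

A subspace $\mathcal W\subset\mathcal A_{D/2}$ is *closed* if it contains $1$ and $\partial\mathcal W\subset\mathcal A\otimes\mathcal W$. Sums of closed spaces are closed. A closed space remains closed when $as$ or $ts$ is added to it, with $s\in\mathcal W$ of degree less than $D/2$. Put

$$\mathcal M(\mathcal W)=\operatorname{span}\{s^*s':s,s'\in\mathcal W\},$$

and let $\alpha(\mathcal W,\sigma)$ be the sine of the smallest angle between $\mathcal M(\mathcal W)$ and $\mathcal J_\sigma$.

**Lemma 4.1.** *Let $1\le k\le m/8$, $0<\eta<1$ and $Q=\prod_{j=1}^k(\mu-\xi_j)$. If $\mathcal W$ is closed and*

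$$n_\eta(\mathcal W,\mathcal AQ\cap\mathcal A_D)\le\frac m4,\qquad n_\eta\bigl(\mathcal W,(bt)^k\mathcal A\cap\mathcal A_D\bigr)\le\frac m4, \tag{6}$$

*then $\alpha(\mathcal W,\sigma)\gtrsim\eta^6$.*

*Proof*

Write $\mathcal M=\mathcal M(\mathcal W)$, $\mathcal L=\mathcal AP\cap\mathcal A_D$ and $\mathcal D=\operatorname{span}\{b\mu^j:j<m\}$. Let $\mathcal R\subset\mathcal A_D$ be spanned by the words that begin with $(bt)^k$ or are of the form $b\mu^j$. A word $w$ is of this type if and only if $w\mu$ is. Moreover, $\mathcal D\subset\mathcal R$ and $\partial\mathcal R\subset\mathcal R\otimes\mathcal A$.

Adding the $k$ words $b\mu^j$, $j<k$, to the two spaces in (6) gives spaces that contain $\mathcal L+\mathcal D$ and $\mathcal R$, respectively. Hence

$$n_\eta(\mathcal W,\mathcal L+\mathcal D)\le\frac m4+k,\qquad n_\eta(\mathcal W,\mathcal R)\le\frac m4+k. \tag{7}$$

We also note that, for $f\in\mathcal A_D$ and $y$ a polynomial in one variable of degree less than $m$,

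$$\|f\,y(\mu)\|\gtrsim\|f\|\,\|y\|,\qquad\|y(bt)f\|\gtrsim\|f\|\,\|y\|. \tag{8}$$

Indeed, write $f=\sum_vvf_v(\mu)$ over the words $v$ not ending in $\mu$. The terms remain orthogonal after multiplication by $y(\mu)$. In one variable, the multiplicativity of the Mahler measure gives $\|f_vy\|\ge2^{-\deg(f_vy)}\|f_v\|\|y\|$. The second inequality follows by reversal.

*Step 1: test functionals.* By (7), the orthogonal projection from $\mathcal L+\mathcal D$ to $\mathcal W^\perp$ has at most $m/4+k$ singular values not exceeding $\eta$. Hence, for $v$ in a subspace of $\mathcal L+\mathcal D$ of codimension at most $m/4+k$, there is a functional $\beta$ on $\mathcal A_D$, linear in $v$, that vanishes on $\mathcal W$, equals $(v,\cdot)$ on $\mathcal L+\mathcal D$, and satisfies $\|\beta\|\le\|v\|/\eta$.

Restricting to $v\perp\mathcal L$, we obtain a space $\mathcal B$ of functionals vanishing on $\mathcal W+\mathcal L$, with $\dim\mathcal B\ge3m/4-k$. For $\beta\in\mathcal B$, let

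$$y_\beta(x)=\sum_{i+j<m}p_{i+j+1}\,\beta(b\mu^j)\,x^i .$$

Triangularity gives $\|v\|\lesssim\max_{j<m}|\beta(b\mu^j)|\lesssim\|y_\beta\|$. Thus the operators

$$R_\beta f=(\mathrm{id}\otimes\beta)\,\partial f,\qquad L_\beta f=(R_\beta f^*)^*$$

have norms $\lesssim\|y_\beta\|/\eta$ on $\mathcal A_D$. Note that $L_\beta f$ is obtained by applying a functional to the first factor of $\partial f$. From $\partial P=\sum p_{i+j+1}\,\mu^i\otimes b\mu^j$ and the product rule, we get

$$R_\beta\mathcal W=0,\qquad R_\beta\mathcal R\subset\mathcal R,\qquad R_\beta(fP)=f\,y_\beta(\mu), \tag{9}$$

$$L_\beta\mathcal M\subset\mathcal W,\qquad L_\beta\mathcal L\subset\mathcal L+\mathcal D,\qquad L_\beta(P^*h)=y_\beta(bt)\,h. \tag{10}$$

For the first inclusion in (10), observe that $\partial(s^*s')\in\mathcal W^*\otimes\mathcal A+\mathcal A\otimes\mathcal W$ for $s,s'\in\mathcal W$. So $R_\beta\mathcal M\subset\mathcal W^*$, and $\mathcal M=\mathcal M^*$.

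*Step 2: for $s\in\mathcal W$,*

$$\operatorname{dist}(s,\mathcal R)\lesssim\eta^{-1}\operatorname{dist}(s,\mathcal R+\mathcal L). \tag{11}$$

Write $s=z+fP+r$ with $z\in\mathcal R$ and $\|r\|=\operatorname{dist}(s,\mathcal R+\mathcal L)$. Moving a part of $fP$ into $z$, we may assume $f\perp\mathcal R$. Take any non-zero $\beta\in\mathcal B$. By (9),

$$0=R_\beta z+f\,y_\beta(\mu)+R_\beta r .$$

The first term lies in $\mathcal R$ and the second is orthogonal to $\mathcal R$. Hence $\|fy_\beta(\mu)\|\le\|R_\beta r\|$, and (8) yields $\|f\|\lesssim\|r\|/\eta$. This proves (11).

*Step 3: for every $g\in\mathcal J_\sigma$ there is a non-zero $\beta\in\mathcal B$ such that*

$$\|L_\beta g\|\lesssim\eta^{-3}\,\|y_\beta\|\operatorname{dist}(g,\mathcal M). \tag{12}$$

Let $g'$ be the point of $\mathcal M$ nearest to $g$, and let $\rho=\|g-g'\|$. Consider the $\beta$ for which $x^k$ divides $y_\beta$. They form a space of dimension at least $3m/4-2k>m/4+k$. For these $\beta$, (5) and (10) give $L_\beta g\in\mathcal R+\mathcal L$.

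The vector $s_\beta=L_\beta g'$ belongs to $\mathcal W$, and $\|s_\beta-L_\beta g\|\lesssim\eta^{-1}\|y_\beta\|\rho$. By (11), $\operatorname{dist}(s_\beta,\mathcal R)\lesssim\eta^{-2}\|y_\beta\|\rho$. Since $s_\beta$ is linear in $\beta$, the second bound in (7) provides a non-zero $\beta$ with $\operatorname{dist}(s_\beta,\mathcal R)\ge\eta\|s_\beta\|$ (possibly $s_\beta=0$). This gives (12).

*Step 4: conclusion.* Write $g$ as in (5), and let $\rho=\operatorname{dist}(g,\mathcal M)$. By (10), $L_\beta g$ is congruent modulo $\mathcal L+\mathcal D$ to $y_\beta(bt)h$, which is a combination of ordinary words. Triangularity gives $\|y_\beta(bt)h\|\lesssim\|L_\beta g\|$. With (8) and (12), we obtain $\|h\|\lesssim\eta^{-3}\rho$.

Consequently $P^*f^*=(fP)^*$ is at distance $\lesssim\eta^{-3}\rho$ from $\mathcal M$. Apply (12) to this element. Since $L_\beta(P^*f^*)=y_\beta(bt)f^*$, we obtain $\|f\|\lesssim\eta^{-6}\rho$. Therefore $\|g\|\lesssim\eta^{-6}\operatorname{dist}(g,\mathcal M)$. ■

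We next show that (6) cannot fail at many shifts simultaneously.

**Theorem 4.2.** *Let $1\le k\le m/8$, and let $\mathcal W$ be closed with $\dim\mathcal W\le km/8$. Let $\sigma_1,\dots,\sigma_k\in[1,2]$ be distinct, and let*

$$\Delta=\min_i\prod_{j\ne i}|\sigma_i-\sigma_j|.$$

*Then $\max_i\alpha(\mathcal W,\sigma_i)\gtrsim\Delta^6$.*

*Proof*

Let $q(x)$ be either $\prod_{j\le k}(x-\xi_j)$ or $x^k$, and expand

$$Q_\sigma=q(t(a-\sigma))=\sum_{l=0}^k\sigma^lQ^{(l)}.$$

We claim that, for $f_1,\dots,f_k\in\mathcal A_D$,

$$\Bigl\|\sum_if_iQ_{\sigma_i}\Bigr\|\gtrsim\Delta\max_i\|f_i\|. \tag{13}$$

The sum equals $\sum_lF_lQ^{(l)}$ with $F_l=\sum_i\sigma_i^lf_i$. Grade the words by their number of letters $t$. Up to sign, the top part of $Q^{(l)}$ is the sum of all products of $l$ factors $t$ and $k-l$ factors $ta$. A word has at most one suffix that starts with $t$ and contains exactly $k$ letters $t$. Hence the top parts of the polynomials $wQ^{(l)}$ have disjoint supports for distinct pairs $(w,l)$.

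By triangularity, each $\|F_l\|$ is $\lesssim$ the left-hand side of (13). Finally,

$$f_i\prod_{j\ne i}(\sigma_i-\sigma_j)=\sum_lc_lF_l,$$

where the $c_l$ are the coefficients of $\prod_{j\ne i}(x-\sigma_j)$. This proves (13).

Now let $\eta=\Delta\exp(-m^c)$, and suppose that (6) fails at every $\sigma_i$. Then the same one of its two conditions fails for at least $k/2$ indices. For each of them, the corresponding ideal contains a subspace $\mathcal U_i\subset\mathcal A_D$, of dimension greater than $m/4$, on which $\operatorname{dist}(v,\mathcal W)\lesssim\eta\|v\|$.

As $\sum\dim\mathcal U_i>\dim\mathcal W$, there are $v_i\in\mathcal U_i$, not all zero, whose sum is orthogonal to $\mathcal W$. Thus $\|\sum v_i\|\lesssim\eta\max\|v_i\|$. For $c$ large enough, this contradicts (13), applied to the $v_i$ for the first condition and to the $v_i^*$ for the second. So (6) holds at some $\sigma_i$, and Lemma 4.1 applies. ■

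## 5. THE HARD PROBLEMS

### 5.1. Construction

We need a pair of matrices whose moments satisfy no relations of degree at most $D$ besides those in $\mathcal J_\sigma$. In the next lemma, polynomials are written in the letters $b,t$, so that $\mathcal J=\mathcal J_\sigma$ does not depend on $\sigma$.

**Lemma 5.1.** *There are symmetric matrices $B_0,T_0$ of order $d\lesssim1$, with spectra in $[1/2,3]$, and a subspace $\mathcal G\subset\ker p(T_0B_0)$, with orthogonal projector $\Pi$, such that*

$$\|\Pi f(B_0,T_0)\Pi\|\gtrsim\operatorname{dist}(f,\mathcal J)\qquad\text{for all }f\in\mathcal A_D. \tag{14}$$

*Proof*

We first construct symmetric $B_1,T_1$ with spectra in $[0.7,2.8]$, and a unit vector $\mathbf x$, such that

$$P(B_1,T_1)\mathbf x=0,\qquad\|f(B_1,T_1)\mathbf x\|\gtrsim\|f\| \tag{15}$$

for all combinations $f$ of normal words of length at most $D$. On $\mathbb R^m\otimes\mathbb R^2$, let

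$$E=\begin{pmatrix}1&1/4\\1/4&1\end{pmatrix},\quad\hat B=I\otimes E,\quad\hat T=\operatorname{diag}(\xi_j)\otimes E^{-1},\quad\mathbf x=m^{-1/2}\,\mathbf 1\otimes\mathbf e_1.$$

Then $p(\hat T\hat B)=0$. Let $\mathbf v_w=w(\hat B,\hat T)\mathbf x$ for the $2m$ proper suffixes $w$ of $\mu^m$. By the Vandermonde structure, these vectors form a basis with condition number $\lesssim1$.

Add a new orthonormal vector $\mathbf v_w$ for every other normal word of length at most $D$. For a letter $c$, let $S_c$ map $\mathbf v_w$ to $\mathbf v_{cw}$ if the latter is one of the new vectors, and to $0$ otherwise. With a sufficiently small $\tau\gtrsim1$, set

$$B_1=(\hat B\oplus I)+\tau(S_b+S_b^{\mathrm T}),\qquad T_1=(\hat T\oplus I)+\tau(S_t+S_t^{\mathrm T}).$$

The action on $\mathbf x$ of the suffixes of $\mu^m$ is unchanged, which gives the first part of (15). Let the height of a normal word be the number of letters in front of its longest common suffix with $\mu^m$. If $w$ has height $r$, then $w(B_1,T_1)\mathbf x$ equals $\tau^r\mathbf v_w$ plus vectors of smaller height. Triangularity gives the second part.

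Now let $\psi$ be the coordinate functional, in the basis (4), of a word of the third family with length at most $D$. It vanishes on $\mathcal AP+P^*\math A$ and has norm $\lesssim1$ on $\mathcal A_{2D+1}$. For pairs $f=(f_1,f_2)$ and $g=(g_1,g_2)$ in $\mathcal A_D^2$, and $c\in\{1,b,t\}$, define

$$[f,g]_c=\sum_{i=1}^2\bigl(\mathbf x,(f_i^*c\,g_i)(B_1,T_1)\mathbf x\bigr)+\tau'\bigl(\psi(f_1^*c\,g_2)+\psi(g_1^*c\,f_2)\bigr).$$

These symmetric forms are well defined on the quotient $(\mathcal A_D/(\mathcal AP\cap\mathcal A_D))^2$. By (15), for a sufficiently small $\tau'\gtrsim1$, the form $[\cdot,\cdot]_1$ is an inner product there, and the other two are represented by symmetric operators $B_\psi,T_\psi$ with spectra in $[1/2,3]$.

Since $[f,g]_c=[f,cg]_1$ when $\deg g<D$, these operators act on such $g$ by left multiplication. So the unit vectors $\mathbf y_1=(1,0)$ and $\mathbf y_2=(0,1)$ are annihilated by $P(B_\psi,T_\psi)$, and

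$$[\mathbf y_1,f(B_\psi,T_\psi)\mathbf y_2]_1=\tau'\psi(f)\qquad\text{for }f\in\mathcal A_D.$$

Take the direct sum over all $\psi$, and let $\mathcal G$ be spanned by all the vectors $\mathbf y_1,\mathbf y_2$. As $\operatorname{dist}(f,\mathcal J)^2\le\sum_\psi\psi(f)^2$, (14) follows. ■

Let $N=(m^2+1)^4d^4$ and $n=1+Nd$. With $\lambda$ uniformly distributed in $[1,2]$, define

$$A=\lambda I+\bigl(0\oplus(I_N\otimes B_0)\bigr),\qquad T=1\oplus(I_N\otimes T_0),\qquad\mathbf x_0=1\oplus\omega\mathbf g, \tag{16}$$

where $\mathbf g$ is standard Gaussian in $\mathbb R^N\otimes\mathcal G$ and $\omega^2=\delta/(600Nd)$. The eigensolver receives this problem after a change of basis by an independent Haar-distributed orthogonal matrix $O$.

Here $\lambda_1=\lambda$, and $p(TB)\mathbf x_0/p(0)$ is the corresponding eigenvector. Moreover $e(\mathbf x_0)\le6\omega^2\|\mathbf g\|^2$. By Markov's inequality, the problem belongs to $\mathcal C(m,\delta)$ with probability at least $0.99$.

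### 5.2. Reduction to Gaussian measurements

Consider an eigensolver that performs at most $m^2$ products. Let $\mathbf z_0=\mathbf x_0/\omega$, and let $\mathbf z_1,\dots,\mathbf z_{m^2}$ be independent standard Gaussian vectors in $\mathbb R^n$.

We sample $O$ gradually. At any time it is fixed on the span $\mathcal V$ of the unrotated vectors met so far, and is Haar distributed subject to this constraint.

- If a query has a component orthogonal to $O\mathcal V$, the preimage of its direction is uniform in $\mathcal V^\perp$. We realize it by projecting and normalizing the next unused $\mathbf z_i$.
- If $\mathbf x_0$, or the result of a product, has a component orthogonal to $\mathcal V$, the image of its direction is uniform in $(O\mathcal V)^\perp$. We sample it with auxiliary random numbers.

All the unrotated vectors met in this way have the form $\sum_is_i(A,T)\mathbf z_i$ with $s_i\in\mathcal W_i$. Each $\mathcal W_i$ is closed, starts as $\operatorname{span}\{1\}$, and gains at most one dimension per product. The simulation needs only the inner products of these vectors. It therefore suffices to reveal the numbers

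$$\varphi_{ij}(f)=(\mathbf z_i,f(A,T)\mathbf z_j),\qquad i\le j, \tag{17}$$

for $f$ in an orthonormal basis of $\mathcal M(\mathcal W_i+\mathcal W_j)$, which is extended after each product. For $i=j$ we use only the subspace $f=f^*$. The list $Y$ of these numbers is called the *record*.

Drop the first coordinate $\chi_i$ of $\mathbf z_i$, and arrange the rest as a Gaussian matrix $Z_i$ with $N$ rows (and $\dim\mathcal G$ columns if $i=0$). Let $W_{ij}=Z_i^{\mathrm T}Z_j$. In the letters $a,t$, and with the Frobenius inner product,

$$\varphi_{ij}(f)=\chi_i\chi_jf(\lambda,1)+\bigl\langle W_{ij},\ \Pi_if(B_0+\lambda I,T_0)\Pi_j\bigr\rangle, \tag{18}$$

where $\Pi_0=\Pi$ and $\Pi_i=I$ for $i\ge1$.

The matrix $W=(W_{ij})$ is Wishart, with $N$ degrees of freedom and order $d'\le(m^2+1)d$. We use the following theorem [18]. *If $N/d'^3\to\infty$, the total variation distance between $W$ and $NI+\sqrt N\,G$ tends to zero. Here $G$ is symmetric, and its entries on and above the diagonal are independent centred Gaussians, of variance $2$ on the diagonal and $1$ elsewhere.*

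For $m$ large, we may thus replace $W$ by $NI+\sqrt NG$ at a cost of $0.01$ in probability. The simulation is continued arbitrarily if it meets inconsistent data. At a further cost of $0.01$, we assume $|\chi_i|\le m$ for $i\ge1$. We then condition on the $\chi_i$ and on all auxiliary random numbers, including those of the eigensolver.

The choice of each measurement, and the output, are now deterministic functions of the preceding record. Moreover,

$$Y=c(\lambda)+F(\lambda)\zeta, \tag{19}$$

where $\zeta$ is a standard Gaussian vector independent of $\lambda$. Each entry of the function $c$, and each row of the function $F$, is determined by the earlier entries of $Y$. Put

$$\bar\alpha(Y,\sigma)=\min_{i\le j}\alpha(\mathcal W_i+\mathcal W_j,\sigma).$$

The matrix $F(\sigma)$ is block diagonal with respect to the pairs $(i,j)$. By (14) and (18), it has full row rank when $\bar\alpha(Y,\sigma)>0$, with smallest singular value $\gtrsim\bar\alpha(Y,\sigma)$.

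Let $\Omega$ be the event $\|\zeta\|^2\le100\dim\zeta$, which has probability at least $0.99$. Choose $C_0$ so large that

$$H=\exp(m^{C_0})/\delta$$

bounds all of the following:

- the norms of $c$, $F$ and their derivatives on $[1,2]$;
- the length of $Y$ and, on $\Omega$, its norm;
- the factors hidden in the above singular value bound and in Theorem 4.2.

### 5.3. What the record reveals about the eigenvalue

**Lemma 5.2.** *Let $Y$ be the record after a fixed number of products, and let $\hat\lambda$ be a function of $Y$ and of independent random numbers. For $0<\eta\le1/H$ and $r>0$,*

$$\Pr\bigl(\Omega,\ \bar\alpha(Y,\lambda)\ge\eta,\ |\hat\lambda-\lambda|\le r\bigr)\le r\,\eta^{-14}.$$

*Proof*

Fix a possible record $y$, and thereby the functions $c$ and $F$. If $F(\sigma)$ has full row rank, let $\Lambda_y(\sigma)$ be the value at $y$ of the Gaussian density with mean $c(\sigma)$ and covariance $\Sigma=F(\sigma)F(\sigma)^{\mathrm T}$. Otherwise, let $\Lambda_y(\sigma)=0$.

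Given $\lambda=\sigma$ and the earlier measurements, $\zeta$ is a Gaussian vector conditioned on the corresponding linear equations. So each new measurement has the same conditional law as if the rows had been chosen in advance. Multiplying the conditional densities shows that $\Lambda_y(\sigma)$ is the joint density of $(Y,\lambda)$ on the set where the rank is full. In particular, $\iint\Lambda_y(\sigma)\,d\sigma\,dy\le1$.

Suppose that $\|y\|\le H$ and $\bar\alpha(y,\sigma)\ge\eta$. Then the smallest singular value of $F(\sigma)$ is at least $\eta^2$. At the points of $[1,2]$ within $\eta^{13}$ of $\sigma$, we have

$$\|\Sigma^{-1}\|\le4\eta^{-4},\qquad\|\Sigma'\|\le2\eta^{-2},\qquad\|y-c\|\le2\eta^{-1}.$$

Hence the derivative

$$(\log\Lambda_y)'=-\tfrac12\operatorname{tr}(\Sigma^{-1}\Sigma')+(y-c)^{\mathrm T}\Sigma^{-1}c'+\tfrac12(y-c)^{\mathrm T}\Sigma^{-1}\Sigma'\Sigma^{-1}(y-c)$$

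is at most $\eta^{-13}$ in modulus at these points. It follows that

$$\Lambda_y(\sigma)\le3\eta^{-13}\int_1^2\Lambda_y(\sigma')\,d\sigma'.$$

Integrating over such $\sigma$ with $|\sigma-\hat\lambda|\le r$, and then over $y$, gives the bound $6r\eta^{-13}$. ■

## 6. PROOF OF THEOREM 3.1

Divide the run into $J$ *phases* of $\ell=\lfloor m/48\rfloor$ products. Let $Y_j$ be the record after $j$ phases, and define

$$\eta_j=H^{-100^j},\qquad\Omega_j=\Omega\cap\{\bar\alpha(Y_i,\lambda)\ge\eta_i\text{ for all }i\le j\}.$$

Theorem 4.2 with $k=1$ and $\mathcal W=\operatorname{span}\{1\}$ shows that $\Omega_0=\Omega$.

**Lemma 6.1.** *For $1\le h\le J$, one has $\Pr(\Omega_{h-1}\setminus\Omega_h)\le m^{-2}$.*

*Proof*

Assume the contrary. There are at most $2m^4$ pairs of indices in (17). So, for some fixed pair $(i,i')$, the event

$$\mathcal E=\Omega_{h-1}\cap\{\alpha(\mathcal W_i+\mathcal W_{i'},\lambda)<\eta_h\text{ after }h\text{ phases}\}$$

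has probability at least $m^{-7}$. Let $k=2^r$ satisfy $h\le k<2h$. Then $r\le h$ and $k\le m/8$.

We generate $k$ coupled runs under the conditional law $\Pr(\cdot\mid\mathcal E)$. First sample one record $Y_{h-r}$. Then, for $j=h-r,\dots,h-1$, continue each current record $Y_j$ by one phase in two conditionally independent ways. Finally, sample $\lambda$ independently for each of the $k$ resulting records, from its conditional law. Call these values $\sigma_1,\dots,\sigma_k$. Each run, taken alone, has the law $\Pr(\cdot\mid\mathcal E)$.

*The values are well separated.* Consider two runs that split after phase $j$. They are independent given $Y_j$. Hence the value of $\lambda$ in the second run is an admissible $\hat\lambda$ in Lemma 5.2 for the first. As $\mathcal E\subset\Omega_j$, the probability that the two values are within $\eta_j^{15}$ is at most

$$\eta_j/\Pr(\mathcal E)\le m^7/H<k^{-2}.$$

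We may thus fix a realization in which this happens for no pair of runs. Each run splits from $2^{h-1-j}$ others after phase $j$. Therefore

$$\Delta\ge\prod_{j=h-r}^{h-1}\eta_j^{\,15\cdot2^{h-1-j}}\ge\eta_{h-1}^{\,15(1+1/50+1/50^2+\cdots)}\ge\eta_{h-1}^{16}.$$

*Together, the runs use few dimensions.* Let $\mathcal W$ be the sum, over the $k$ runs, of their final spaces $\mathcal W_i+\mathcal W_{i'}$. It is closed. The runs comprise only $(h-r)+(2k-2)\le3k-2$ distinct phases, each adding at most $2\ell$ dimensions. Hence

$$\dim\mathcal W\le1+2\ell(3k-2)\le km/8 .$$

By Theorem 4.2, the value $\sigma$ of some run satisfies

$$\alpha(\mathcal W,\sigma)\ge\Delta^6/H\ge\eta_{h-1}^{97}>\eta_h .$$

But the space of that run is contained in $\mathcal W$, and $\alpha$ can only decrease when the space grows. This contradicts the definition of $\mathcal E$. ■

*Proof of Theorem 3.1*

We have $\gamma\le3$ and $\varepsilon\le\eta_J^{100}$. By Lemmas 5.2 and 6.1, the probability of reaching accuracy $\varepsilon$ in the Gaussian model is at most

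$$\Pr(\Omega^c)+Jm^{-2}+3\varepsilon\,\eta_J^{-14}\le0.02 .$$

Averaging over the quantities on which we conditioned, and adding the two losses of Section 5.2, we find that the eigensolver succeeds with probability at most $0.04$ on the rotated problem (16). This problem lies in $\mathcal C(m,\delta)$ with probability at least $0.99$. So there is a problem in that class on which the probability of success is less than $1/10$. Its order is $n\lesssim1$, which is at most $\exp(m^{C_0})$ for $C_0$ large enough. ■

## 7. CONCLUDING REMARKS

The ideal method uses about $2m$ products on $\mathcal C(m,\delta)$, whatever the accuracy. By Corollary 3.2, no eigensolver stays within a constant factor of it on all problems and at all accuracies. This applies to block methods, to methods with random starting vectors, and to methods that never restart. In the ranges (2) and (3), the best possible factor is, up to a constant, the number of outer iterations in Theorem 2.1.

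We note the following limits of the result.

- It concerns the order of convergence. The accuracies involved are far beyond those used in practice, so it does not conflict with the small overheads reported in References [2–4].
- The constants are not sharp. Algorithm 2.1 triples the number of digits with $2m$ products, whereas the lower bound allows a factor $100$ for every $m/48$ products.
- As in Reference [3], the ideal method is run from the given vector $\mathbf x_0$. We have not proved the lower bound under the stronger assumption that $T(A-\lambda_1I)$ has only $m$ distinct non-zero eigenvalues. Accordingly, optimality is established for Algorithm 2.1, and is not claimed for the usual JD method, which restarts from the updated vector.

## REFERENCES

1. Sleijpen GLG, van der Vorst HA. A Jacobi–Davidson iteration method for linear eigenvalue problems. *SIAM Journal on Matrix Analysis and Applications* 1996; **17**:401–425.
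2. Notay Y. Combination of Jacobi–Davidson and conjugate gradients for the partial symmetric eigenproblem. *Numerical Linear Algebra with Applications* 2002; **9**:21–44.
3. Knyazev AV. Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method. *SIAM Journal on Scientific Computing* 2001; **23**:517–541.
4. Stathopoulos A. Nearly optimal preconditioned methods for Hermitian eigenproblems under limited memory. Part I: seeking one eigenvalue. *SIAM Journal on Scientific Computing* 2007; **29**:481–514.
5. Hochstenbach ME, Notay Y. Controlling inner iterations in the Jacobi–Davidson method. *SIAM Journal on Matrix Analysis and Applications* 2009; **31**:460–477.
6. Knyazev AV, Neymeyr K. A geometric theory for preconditioned inverse iteration III: a short and sharp convergence estimate for generalized eigenvalue problems. *Linear Algebra and its Applications* 2003; **358**:95–114.
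7. Alimisis F, Kressner D, Shao N, Vandereycken B. A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665, 2024.
8. Simchowitz M, El Alaoui A, Recht B. On the gap between strict-saddles and true convexity: an $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548, 2017.
9. Braverman M, Hazan E, Simchowitz M, Woodworth B. The gradient complexity of linear regression. arXiv:1911.02212, 2019.
10. Chewi S, de Dios Pont J, Li J, Lu C, Narayanan S. Query lower bounds for log-concave sampling. *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*, 2023.
11. Dereziński M, Epperly EN, Meyer RA. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
12. Kung HT, Traub JF. Optimal order of one-point and multipoint iteration. *Journal of the ACM* 1974; **21**:643–651.
13. Nisan N. Lower bounds for non-commutative computation. *Proceedings of the 23rd ACM Symposium on Theory of Computing*, 1991; 410–418.
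14. Voiculescu D. The analogues of entropy and of Fisher's information measure in free probability theory V. *Inventiones Mathematicae* 1998; **132**:189–227.
15. McCullough S. Factorization of operator-valued polynomials in several non-commuting variables. *Linear Algebra and its Applications* 2001; **326**:193–203.
16. Morgan RB, Scott DS. Preconditioning the Lanczos algorithm for sparse symmetric eigenvalue problems. *SIAM Journal on Scientific Computing* 1993; **14**:585–593.
17. Daniel L, Siong OC, Chay LS, Lee KH, White J. A multiparameter moment-matching model-reduction approach for generating geometrically parameterized interconnect performance models. *IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems* 2004; **23**:678–693.
18. Bubeck S, Ding J, Eldan R, Rácz MZ. Testing for high-dimensional geometry in random graphs. *Random Structures and Algorithms* 2016; **49**:503–532.
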